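# The Error Spectrum of the Randomized Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gittens and Mahoney gave upper bounds on the spectral, Frobenius, and trace norm errors of sketches of a symmetric positive semi-definite (SPSD) matrix. We give a two-sided description of every eigenvalue of the error. For an arbitrary sketching matrix, we express these eigenvalues through an exact inertia formula, which sharpens their structural theorems. For Gaussian, Rademacher, and similar sketches with $\ell$ columns, we prove that the $j$th eigenvalue of the error is given by the $j$th root of an explicit polynomial, up to a change of $O(\sqrt\ell)$ in the number of columns. The order $\sqrt\ell$ is optimal. The result holds for every SPSD matrix and every number of power iterations, with constants independent of the dimension and the spectrum. It determines the error in all unitarily invariant norms at once.

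## 1. Introduction

The Nyström method with $q$ power iterations approximates an SPSD matrix $A$ using an $n\times\ell$ sketching matrix $S$. Gittens and Mahoney [GM] bounded its error in three norms, in terms of the interaction of $S$ with the top $k$ eigenvectors of $A$. They also measured the distance between such bounds and observed errors, and found it considerable. Later work has improved the upper bounds and has identified the worst-case input in some settings. Our aim is to determine the error for each individual input.

The paper makes three contributions.

- First, we give an exact deterministic formula for the number of eigenvalues of the error above any threshold (Theorem 1). It implies the three structural theorems of [GM], and a stronger spectral norm bound with an optimal constant (Theorem 2).
- Second, and this is the main result, we locate every eigenvalue of the error of a random sketch from above and below (Theorem 4). This determines every unitarily invariant norm of the error (Corollary 1). We assume nothing about eigengaps, coherence, or stable rank.
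- Third, we deduce gap-free worst-case bounds (Corollary 2). Up to an additive polylogarithmic term, $O(k\epsilon^{-1/(2q-1)})$ columns give relative error $1+\epsilon$ in the trace norm. For $q\ge2$, $O(k\epsilon^{-2/(2q-1)})$ columns do so in the Frobenius norm.

Section 2 fixes notation and reviews earlier work. Section 3 contains the deterministic results. Section 4, the technical core, studies random compressions of a symmetric matrix. Section 5 derives the stochastic error bounds, and Section 6 discusses what remains open.

## 2. Notation, Preliminaries, and Related Prior Work

### 2.1. Notation

Let $A\in\mathbb R^{n\times n}$ be SPSD of rank $r$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, where $\lambda_j=0$ for $j>r$. For $1\le k<r$, write $A=U_1\Sigma_1U_1^T+U_2\Sigma_2U_2^T$, where $A_k=U_1\Sigma_1U_1^T$ is a best rank-$k$ approximation. Put $\Omega_i=U_i^TS$ and $\gamma=\lambda_{k+1}/\lambda_k$. Throughout, $q$ is a positive integer and
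$$m=2q-1 .$$

For a symmetric operator $H$, $n_+(H)$ is its number of positive eigenvalues and $H|_{\mathcal N}$ is its compression to a subspace $\mathcal N$. We set $\lambda_j(H|_{\mathcal N})=-\infty$ if $j>\dim\mathcal N$. The open upper half-plane is $\mathbb C^+$.

### 2.2. Preliminaries

The sketch of [GM] is $\mathbf C\mathbf W^\dagger\mathbf C^T$, where $\mathbf C=A^qS$ and $\mathbf W=S^TA^{m}S$. As in their theorems, its rank is not truncated to $k$. We denote its error by
$$E=A-\mathbf C\mathbf W^\dagger\mathbf C^T .$$

**Lemma 1** ([Gi], [GM]). *If $P$ is the orthogonal projector onto the range of $A^{m/2}S$, then $E=A^{1/2}(I-P)A^{1/2}$.*

We call random vectors $s_1,s_2,\dots$ *$K$-admissible* if they are adapted to a filtration and, conditionally on the past, each satisfies
$$\mathbb E\,ss^T=I,\qquad \mathbb E\exp\frac{|s^TMs-\operatorname{Tr}M|}{K\|M\|_F}\le2\quad\text{for all symmetric }M\neq0. \tag{1}$$

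If $s$ has independent, centered, unit-variance entries of sub-Gaussian norm at most $\kappa$, the Hanson–Wright inequality [RV] gives
$$\mathbb P\{|s^TMs-\operatorname{Tr}M|>x\}\le2\exp\Big(-c\min\Big\{\frac{x^2}{\kappa^4\|M\|_F^2},\frac{x}{\kappa^2\|M\|_2}\Big\}\Big).$$
Hence (1) holds with $K=O(\kappa^2)$. We take $K$ large enough to include Gaussian and Rademacher vectors, and we extend finite sequences by Gaussian vectors. The letters $c,C$ denote positive constants that depend only on $K$.

Our description of the error uses the polynomials
$$p_t(z)=\sum_{I\subseteq\{1,\dots,r\},\ |I|=t}\ \prod_{i\in I}\lambda_i^{m}\prod_{i\le r,\ i\notin I}(z-\lambda_i),\qquad 0\le t\le r. \tag{2}$$
By Lemma 2 below, $p_t$ has positive roots $\rho_1(t)\ge\dots\ge\rho_{r-t}(t)$. We set $\rho_j(t)=0$ for $j>r-t$ and $\rho_j(t)=\lambda_j$ for $t\le0$. We write $D_t=\operatorname{diag}(\rho_1(t),\dots,\rho_n(t))$.

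### 2.3. Related Prior Work

Let $T=\Omega_2\Omega_1^\dagger$, and suppose $\Omega_1$ has full row rank. The spectral bound of [GM] is a consequence of the following inequality of Halko, Martinsson, and Tropp [HMT]:
$$\|E\|_2^m\le\|\Sigma_2\|_2^m+\|\Sigma_2^{m/2}T\|_2^2 . \tag{3}$$
The Frobenius and trace bounds of [GM] were later strengthened and extended to all unitarily invariant norms (see [PK], [PBK], and the related [Sa], [TW]):
$$\|E\|\le\|\Sigma_2\|+\gamma^{m-1}\|T^T\Sigma_2T\|. \tag{4}$$
For Gaussian sketches and $\gamma=1$, inequality (4) gives a relative excess trace error of order $k/\ell$, whatever the value of $q$.

For $q=1$ and Gaussian sketches, Witten and Candès [WC] identified the worst-case input in the spectral norm. Epperly and Webber [EW] found the exact worst-case expected trace error. They also observed numerically that other sketches behave like Gaussian ones, and called for a theoretical explanation.

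The closest result for individual inputs is due to Dereziński, Liang, Liao, and Mahoney [DLLM]; see also [DR]. For sub-Gaussian sketches and $q=1$, they determine the expected residual projector, and hence the expected trace error. They require $\ell$ to be a fixed fraction, less than one, of $\operatorname{Tr}A/\|A\|_2$, and they leave other norms open. The table summarizes the comparison.

| Source | Type of result | Quantity | $q$ | Restriction on $A$ |
|---|---|---|---|---|
| [GM] | upper bound | three norms | all | none |
| [PK] | upper bound | unitarily invariant norms | all | none |
| [WC], [EW] | sharp for the worst $A$ | spectral, trace norm | 1 | none |
| [DLLM] | two-sided for each $A$ | expected trace norm | 1 | large stable rank |
| This work | two-sided for each $A$ | every eigenvalue, every unitarily invariant norm | all | none |

Several ingredients come from elsewhere.

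- For $q=1$, $p_t$ is, up to normalization and zero roots, the expected characteristic polynomial under volume sampling. Cai, Xu, and Xu [CXX] used its largest root to prove that good column subsets exist. Guruswami and Sinop [GS] bounded the sum of its roots.
- The links among random compressions, repeated differentiation, and free convolution powers are known at the level of expected polynomials and limiting distributions [NS], [GoM], [HK], [GN].
- The saddle points of Section 4 occur in Metcalfe's analysis of Gelfand–Tsetlin patterns [Me]. Lemma 4 adapts the subordination arguments of [Bi], [BB].
- Following a potential through rank-one steps is the barrier method of [BSS], [SV], [MSS]. We use a complex barrier in order to reach interior eigenvalues.

### 2.4. An overview of our bounds

Theorem 4 states that, with probability at least $1-e^{-u}$,
$$\rho_j(\ell+\Delta)\le\lambda_j(E)\le\rho_j(\ell-\Delta),\qquad \Delta=O\big(\sqrt{\ell u}+u^3\big).$$
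The same index $j$ appears in all three terms. The statement therefore covers isolated eigenvalues, and in particular the spectral norm. Since it is two-sided, no valid upper bound for these sketches can improve on ours by more than a shift of $2\Delta$ columns, on any input.

## 3. Deterministic Error Bounds

In this section $S$ is arbitrary. For real $\mu$, define
$$H_\mu=A^{-m}(A-\mu I)\ \text{ on }\operatorname{range}(A),\qquad \mathcal N=\operatorname{range}(A)\cap\ker S^T .$$

### 3.1. An exact structural result

**Theorem 1.** *For every $\mu\ge0$, the number of eigenvalues of $E$ larger than $\mu$ equals $n_+(H_\mu|_{\mathcal N})$.*

*Proof.* By Lemma 1, the nonzero eigenvalues of $E$ are those of the compression of $A$ to $\{x\in\operatorname{range}(A):S^TA^{m/2}x=0\}$. The map $y=A^{m/2}x$ carries this space bijectively onto $\mathcal N$, and $x^T(A-\mu I)x=y^TH_\mu y$. Sylvester's law of inertia gives the claim. ∎

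### 3.2. Bounds in terms of the interaction matrix

Let $c_m=(m-1)^{m-1}/m^m$, with $c_1=1$.

**Theorem 2.** *Suppose $\Omega_1$ has full row rank, and let $\Gamma=\Sigma_2^{m/2}TT^T\Sigma_2^{m/2}$. If $\lambda_j(E)>0$, then*
$$\lambda_j(E)\le\lambda_j(\Sigma_2+\kappa_j\Gamma),\qquad \kappa_j=\min\{\lambda_k^{1-m},\ c_m\lambda_j(E)^{1-m}\}.$$
*In particular,*
$$\|E\|_2^{m-1}\big(\|E\|_2-\|\Sigma_2\|_2\big)\le c_m\|\Sigma_2^{m/2}T\|_2^2 . \tag{5}$$

*Proof.* We work in $\operatorname{range}(A)$, which only deletes zero rows and columns of $\Sigma_2$ and $\Gamma$. Let $0<\mu<\lambda_j(E)$. For $\lambda\ge\lambda_k$, calculus gives
$$(\lambda-\mu)/\lambda^m\le\kappa:=\min\{\lambda_k^{1-m},c_m\mu^{1-m}\}.$$
Every $y\in\mathcal N$ satisfies $U_1^Ty=-T^TU_2^Ty$. Thus $y\mapsto v=\Sigma_2^{-m/2}U_2^Ty$ is injective on $\mathcal N$, and
$$y^TH_\mu y\le v^T(\kappa\Gamma+\Sigma_2-\mu I)v .$$
By Theorem 1 the left side is positive definite on a subspace of dimension $j$, so $\lambda_j(\Sigma_2+\kappa\Gamma)>\mu$. Now let $\mu\uparrow\lambda_j(E)$. The case $j=1$ and the triangle inequality give (5). ∎

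**Remark.** The first term in $\kappa_j$ recovers the known bound (4), and with it Theorems 2 and 3 of [GM]. Inequality (5) implies (3) with the last term multiplied by $mc_m$, which is at most $4/9$ for $q\ge2$.

**Remark.** For $q\ge2$ the constant $c_m$ is optimal. Take $n=2$, $k=\ell=1$, and $T\ne0$. Let $\mu>\lambda_2$ solve $\mu^{m-1}(\mu-\lambda_2)=c_m\lambda_2^mT^2$, and choose $\lambda_1=m\mu/(m-1)$. Then $H_\mu|_{\mathcal N}=0$, so $\|E\|_2=\mu$ and (5) is an equality.

### 3.3. The same formula for the polynomials

**Lemma 2.** *Each $p_t$ is real-rooted. If $p_t(\mu)\ne0$, then the number of roots of $p_t$ larger than $\mu$ equals the number of positive roots of the $t$th derivative of $y\mapsto\det(y-H_\mu)$. Consequently $\rho_j(t)$ is nonincreasing in $t$, and $\lambda_{j+t}\le\rho_j(t)\le\lambda_j$ for $t\ge0$.*

*Proof.* By continuity we may assume that $\lambda_1,\dots,\lambda_r$ are distinct. Up to a positive factor, $\det(y-H_\mu)$ equals
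$$f(y)=\prod_{i\le r}(\lambda_i^my+\mu-\lambda_i)=\sum_tp_t(\mu)y^t .$$
This polynomial is real-rooted and has at most a simple root at $0$. The same is then true of its derivatives. So no two consecutive values $p_t(\mu)$ vanish. If $p_t(\mu)=0$ with $0<t<r$, then $p_{t-1}(\mu)p_{t+1}(\mu)<0$, because $f^{(t)}/f^{(t-1)}$ has negative derivative at $0$.

It follows that the number of sign changes in $p_t(\mu),\dots,p_r(\mu)$ varies only when $\mu$ crosses a root of $p_t$, and then by at most one. This number is $r-t$ at $-\infty$ and $0$ at $+\infty$. Hence $p_t$ has $r-t$ real roots, and the sign changes count those above $\mu$. By Descartes' rule, which is exact for real-rooted polynomials, they also count the positive roots of $f^{(t)}$. The last assertion follows from Rolle's theorem. ∎

## 4. Random Compressions and Repeated Differentiation

Theorem 1 and Lemma 2 reduce our problem to comparing two operations: compressing to a random hyperplane, and differentiating the characteristic polynomial.

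In this section $H$ is any symmetric operator on a subspace $\mathcal N_0\subseteq\mathbb R^n$, with eigenvalues $x_1,\dots,x_d$, and $s_1,s_2,\dots$ is $K$-admissible. We fix an index $j$ and put
$$\mathcal N_t=\mathcal N_0\cap\{s_1,\dots,s_t\}^\perp,\qquad H_t=H|_{\mathcal N_t},\qquad G(w)=\sum_a\frac1{w-x_a}.$$
Note that $\lambda_j(H_t)$ is nonincreasing in $t$.

We will attach to $H$ a real number $\tau$ that estimates how many steps $\lambda_j$ needs to fall to a given level. We then show that each step lowers $\tau$ by one, up to a centered fluctuation of order one and a small remainder.

### 4.1. Certificates

A *saddle* of $H$ is a triple $(w,\xi,\tau)\in\mathbb C^+\times\mathbb R\times\mathbb R$ with $G(w)=\tau/(w-\xi)$. We call $\xi$ its *level*, $\tau$ its *time*, and $\theta=\arg(w-\xi)$ its *angle*. Its *height* is
$$N=\frac1\pi\Big(\sum_a\arg(w-x_a)-\tau\theta\Big).$$
A *certificate* is a saddle of height $j-\frac12$. It is *regular* if $\theta\le\pi/2$ or $\operatorname{dist}(\tau,\mathbb Z)\le\frac14$.

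A shift and a positive scaling of $H$ normalize a saddle to $\xi=0$, $w=e^{i\theta}$, without changing $\tau$, $\theta$, or $N$. For a normalized saddle, put $\sigma=\sin\theta$. For real $x$, put $\varphi=\arg(w-x)$ and
$$y=\frac w{w-x}=\frac{\sin\varphi}{\sigma}e^{i(\theta-\varphi)} .$$
Elementary trigonometry gives
$$|1-y|=\frac{|\sin(\varphi-\theta)|}\sigma,\qquad|\operatorname{Im}y|=\sigma|y||1-y|,\qquad|y|^2=\operatorname{Re}y-\cot\theta\operatorname{Im}y. \tag{6}$$

The function $h(\varphi)=(\varphi-\sin\varphi\cos\varphi)/\sin^2\varphi$ is smooth, odd, and increasing on $(-\pi,\pi)$. Substituting the formula for $y$ gives
$$\varphi-\theta\operatorname{Re}y-(1-\theta\cot\theta)\operatorname{Im}y=\sin^2\varphi\,\big(h(\varphi)-h(\theta)\big), \tag{7}$$
$$\varphi-\theta\operatorname{Re}y+(1-\theta\cot\theta)\operatorname{Im}y=\sin^2(\varphi-\theta)\,\big(h(\varphi-\theta)+h(\theta)\big)\ \ge0. \tag{8}$$
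We write $\varphi_a,y_a$ for the values at $x=x_a$, and we set $Q=\sum_a|y_a|^2|1-y_a|^2$.

**Lemma 3.** *Every normalized saddle satisfies*
$$\sum_a|y_a|^2=\tau,\qquad 0\le N\le\min\{n_+(H),\,d-\tau\}.$$
*In particular, $\lambda_j(H)$ exceeds the level of any certificate. A regular certificate with $\tau\ge1$ satisfies*
$$Q\le4\tau^2,\qquad\sigma^6\tau Q\ge c,\qquad\sigma^2\tau\ge c. \tag{9}$$

*Proof.* The saddle equation is $\sum y_a=\tau$, so (6) gives $\sum|y_a|^2=\tau$. Summing (8) gives $N\ge0$.

Let $\nu(\varphi)=\varphi-\sin\varphi\cos\varphi-h(\theta)\sin^2\varphi$. Summing (7) gives $\pi N=\sum\nu(\varphi_a)$. We have $\nu(\varphi_a)\le\pi$ always. When $x_a\le0$ we have $\varphi_a\le\theta$, and so $\nu(\varphi_a)\le0$. Hence $N\le n_+(H)$.

The reflection $(H,w)\mapsto(-H,-\bar w)$ preserves $\tau$, $\sigma$, and $Q$. It changes the angle to $\pi-\theta$ and the height to $d-\tau-N$. Hence $N\le d-\tau$.

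For (9), suppose first that $\theta\le\pi/2$. Choose $\tilde\varphi_a\in\{\varphi_a,\varphi_a-\pi\}$ within $\pi/2$ of $\theta/2$. Then $|\tilde\varphi_a|$ and $|\tilde\varphi_a-\theta|$ are at most $3\pi/4$, and therefore
$$|\nu(\tilde\varphi_a)|\le C\sin^2\varphi_a\,|\sin(\varphi_a-\theta)|=C\sigma^3|y_a|^2|1-y_a| .$$
Since $\nu(\varphi-\pi)=\nu(\varphi)-\pi$, the Cauchy–Schwarz inequality gives $\operatorname{dist}(N,\mathbb Z)\le C\sigma^3\sqrt{\tau Q}$. If $\theta>\pi/2$, reflection gives the same bound on $\operatorname{dist}(N+\tau,\mathbb Z)$.

For a regular certificate the relevant distance is at least $1/4$, which proves the middle inequality of (9). The first follows from $|1-y_a|\le1+\sqrt\tau$. The third follows from the other two. ∎

**Lemma 4.** *(a) If $H$ has simple spectrum and $\tau$ is an integer with $2\le\tau\le d-j$, then $H$ has a certificate of time $\tau$. It is necessarily regular.*

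*(b) If two certificates of $H$ have times $\tau<\tau'$, then their levels satisfy $\xi'<\xi$.*

*Proof.* The rational function $1/G$ maps $\mathbb C^+$ to itself. Hence
$$\frac1{G(w)}=\frac wd+\beta_0-\sum_b\frac{\beta_b}{w-v_b},$$
where $\beta_0$ is real, each $\beta_b>0$, and the $v_b$ are the zeros of $G$, which are real.

(a) Let $\Theta(w)=1/d+\sum_b\beta_b|w-v_b|^{-2}$. Then
$$\operatorname{Im}\big(w-\tau/G(w)\big)=(1-\tau\Theta(w))\operatorname{Im}w .$$
Since $\Theta$ decreases strictly in $\operatorname{Im}w$, with limit $1/d<1/\tau$, the curve
$$w(v)=v+i\inf\{\eta>0:\Theta(v+i\eta)<1/\tau\},\qquad v\in\mathbb R,$$
is continuous. It is real for large $|v|$. It avoids the zeros and poles of $G$, because $\Theta(v_b)=\infty$ and $\Theta(x_a)=(1/G)'(x_a)=1>1/\tau$.

With $\arg G\in[-\pi,0]$, the quantity $\pi^{-1}\big(\sum_a\arg(w-x_a)+\tau\arg G(w)\big)$ is therefore continuous along the curve. It runs from $d-\tau\ge j$ to $0$, and it is an integer at real points. So it equals $j-\frac12$ at a nonreal point $w$ of the curve. There $\xi=w-\tau/G(w)$ is real and $\arg G(w)=-\arg(w-\xi)$. Thus $(w,\xi,\tau)$ is a certificate.

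(b) By Lemma 3, both times lie in $(0,d)$. For $z\in\mathbb C^+$ and $0<t<d$, the equation $\omega-t/G(\omega)=z$ has no real solution. Its number of solutions in $\mathbb C^+$, with multiplicity, is thus independent of $z$. As $z\to i\infty$, one solution is asymptotic to $z/(1-t/d)$. The others are $v_b+t\beta_b/z+O(z^{-2})$ and lie below the axis. So there is exactly one solution $\omega(z,t)\in\mathbb C^+$, and it depends smoothly on $(z,t)$.

Put $U(z,t)=\sum_a\arg(\omega-x_a)+t\arg G(\omega)$. Differentiating the equation gives $(G+tG'/G)\,d\omega=G\,dz+dt$. Hence
$$\partial_{\operatorname{Re}z}U=\operatorname{Im}G(\omega)<0,\qquad\partial_tU=\arg G(\omega)<0 .$$

If $(w,\xi,\tau)$ is a certificate, then Hurwitz's theorem and uniqueness give $\omega(z,t)\to w$ as $(z,t)\to(\xi,\tau)$. So $U\to\pi(j-\frac12)$ and $\partial_tU\to-\theta<0$. If $\xi'\ge\xi$, there would be $a>0$ such that, for all small $\eta>0$,
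$$U(\xi'+i\eta,\tau')\le U(\xi+i\eta,\tau')\le U(\xi+i\eta,\tau)-a .$$
Letting $\eta\to0$ contradicts the equality of the two heights. ∎

### 4.2. The effect of one column

A function $g(w)=\sum_a\alpha_a/(w-x_a)$ with all $\alpha_a\ge0$ satisfies
$$|g'(w)|\le|\operatorname{Im}g(w)|/\operatorname{Im}w\le|g(w)|/\operatorname{Im}w\qquad(w\in\mathbb C^+). \tag{10}$$

Fix a normalized certificate $(w_0,0,\tau)$. Write $w=w_0+\sigma\zeta$, let $\mathbb D=\{|\zeta|\le\frac12\}$, and put
$$\Phi(\zeta)=\sum_a\log(w-x_a)-\tau\log w,\qquad\Lambda=|\Phi''(0)| .$$

**Lemma 5.** *We have $0<2\sigma^4Q\le\Lambda\le2\sigma^2\tau$, and $|\Phi'|\le C\Lambda$ on $\mathbb D$.*

*Suppose an operator $H'$ with eigenvalues $x_a'$ and a real number $\tau^\circ$ satisfy*
$$\sum_a\log(w-x'_a)-\tau^\circ\log w=\Phi(\zeta)+\psi(\zeta)+\text{a real constant},$$
*where $\sup_{\mathbb D}|\psi|\le\varepsilon\le c\Lambda$. Then $H'$ has a certificate of level $0$, time $\tau^\circ+\delta$, and angle $\theta'$, where*
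$$|\delta|\le2\varepsilon/\theta,\qquad|\theta\delta-\operatorname{Im}\psi(0)|\le C\varepsilon^2/\Lambda,\qquad|\theta'-\theta|\le C\varepsilon/\Lambda .$$

*Proof.* The rational function $wG(w)-\tau$ vanishes at $w_0$ and $\bar w_0$. Comparing residues and behavior at infinity gives
$$\frac{w\,(wG(w)-\tau)}{(w-w_0)(w-\bar w_0)}=G_1(w):=\sum_a\frac{|1-y_a|^2}{w-x_a}.$$
Thus $\Phi'(\zeta)=\sigma^2\zeta(w-\bar w_0)G_1(w)/w^2$, and
$$\Lambda=2\sigma^3|G_1(w_0)|\ge2\sigma^3|\operatorname{Im}G_1(w_0)|=2\sigma^4Q .$$
This is positive, because some $x_a$ is positive. Direct differentiation gives $\Lambda=\sigma^2|\tau-\sum y_a^2|\le2\sigma^2\tau$. By (10) we have $|G_1(w)|\le C|G_1(w_0)|$ on $\mathbb D$, so $|\Phi'|\le C\Lambda$ there. Cauchy's estimate then gives $\Phi'(\zeta)=\Phi''(0)\zeta+O(\Lambda|\zeta|^2)$ for $|\zeta|\le\frac14$.

For real $\delta$ with $|\delta|\le2\varepsilon/\theta$, the function $\psi-\delta\log w$ has derivative $O(\varepsilon)$ on $|\zeta|\le\frac14$, because $\sigma\le\theta$. By Rouché's theorem, $\Phi+\psi-\delta\log w$ has a unique critical point in a disc $|\zeta|\le C\varepsilon/\Lambda$, and this point is continuous in $\delta$. It defines a saddle of $H'$ with time $\tau^\circ+\delta$ and height
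$$j-\tfrac12+\pi^{-1}\big(\operatorname{Im}\psi(0)-\theta\delta+O(\varepsilon^2/\Lambda)\big).$$
The bracket has opposite signs at $\delta=\pm2\varepsilon/\theta$, so it vanishes in between. ∎

**Lemma 6.** *Let $H$ have a regular certificate of time $\tau\ge1$, and let $s$ satisfy (1). There are random variables $X$ and $Y\ge1$ with*
$$\mathbb Ee^{cY}\le2,\qquad\mathbb EX=0,\qquad|X|\le2Y$$
*and the following property. If $Y\le c_0\sqrt\tau$, where $c_0$ is a small constant, then $H|_{\mathcal N_0\cap s^\perp}$ has a certificate of the same level, time $\tau-1+\delta$, and angle $\theta'$, where*
$$|\delta-X|+\theta|\delta|+|\theta'-\theta|\le CZ,\qquad Z:=Y^2/\sqrt\tau .$$

*Proof.* Normalize the certificate, and let $g_a$ be the inner products of $s$ with an orthonormal eigenbasis of $H$. Put
$$F(w)=\sum_a\frac{g_a^2\,w}{w-x_a},\qquad D(\zeta)=F(w)-wG(w),\qquad X=\frac{\operatorname{Im}D(0)}{\tau\theta},$$
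$$Y=1+\frac{|D(0)|}{\sqrt\tau}+\frac{|\operatorname{Im}D(0)|+\sup_{\mathbb D}|D-D(0)|}{\sigma\sqrt Q}.$$

The centered quadratic forms $D(0)$ and $\operatorname{Im}D(0)$ have coefficient matrices of Frobenius norm $\sqrt\tau$ and $\sigma\sqrt Q$, by Lemma 3 and (6). For $|\zeta|=\frac34$ we have $|w/(w-x_a)-y_a|\le3\sigma|y_a||1-y_a|$. So the coefficient matrix of $D(\zeta)-D(0)$ has Frobenius norm at most $3\sigma\sqrt Q$. Cauchy's formula bounds the supremum over $\mathbb D$ by a constant times the average over this circle. Now (1), applied to real and imaginary parts, and Jensen's inequality give $\mathbb Ee^{cY}\le2$. Clearly $\mathbb EX=0$. Also $|X|\le Y\sqrt Q/\tau\le2Y$ and $\theta|X|\le Y/\sqrt\tau\le Z$.

Assume $Y\le c_0\sqrt\tau$. Then $f_0:=\operatorname{Re}F(w_0)=\tau(1+O(Y/\sqrt\tau))$ is positive, so $g\ne0$. The characteristic polynomial of the compression is
$$\det(w-H)\,\frac{F(w)}{w\|g\|^2}.$$
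We are thus in the setting of Lemma 5, with $\tau^\circ=\tau-1$ and $\psi=\log(F/f_0)$. The branch is the principal one, as one sees by letting $w\to i\infty$.

On $\mathbb D$ we have $|F|\ge cf_0$ by (10), and so $|\psi|\le C|F-f_0|/\tau$. Since $wG(w)-\tau=w\Phi'/\sigma$, we may take
$$\varepsilon=C\Big(\frac\Lambda{\sigma\tau}+\frac{Y\sigma\sqrt Q}\tau\Big).$$
By (9) and Lemma 5,
$$\frac\varepsilon\Lambda\le C\Big(\frac1{\sigma\tau}+\frac Y{\sigma^3\sqrt Q\,\tau}\Big)\le\frac{CY}{\sqrt\tau},\qquad\frac\varepsilon\theta\le\frac\varepsilon\sigma\le CY .$$
Lemma 5 therefore applies. It gives $|\theta'-\theta|\le CZ$ and $|\delta-\operatorname{Im}\psi(0)/\theta|\le CZ$. Finally,
$$\operatorname{Im}\psi(0)=\arctan\frac{\operatorname{Im}D(0)}{f_0}=\theta X\big(1+O(Y/\sqrt\tau)\big).$$
Hence $|\delta-X|\le CZ$, and then $\theta|\delta|\le CZ$. ∎

### 4.3. Certificates of small time

Lemma 6 is useful only while $\tau$ is large. The following crude bound handles the last steps.

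**Lemma 7.** *If $H$ has a regular certificate of level $\xi$ and time $\tau\ge1$, and $t\ge C\tau^7$, then $\lambda_j(H_t)\le\xi$ with probability at least $\frac12$.*

*Proof.* Normalize the certificate to $(w_0,0,\tau)$. We may assume that $H$ is invertible. Indeed, adding a tiny positive multiple of $I$ only raises $\lambda_j(H_t)$, and it changes the sums over eigenvalues used below by arbitrarily little.

Replace each $s_i$ by its projection onto $\mathcal N_0$, and let $S=[s_1,\dots,s_t]$. For $V\succeq0$ and $w\in\mathbb C^+\cup\{0\}$, the operator $wV-H$ is invertible and has spectrum in the closed upper half-plane. Let $L_V(w)$ be the sum of the logarithms of its eigenvalues, with arguments in $[0,\pi]$. This is continuous in $(V,w)$.

*Step 1: concentration.* Fix $w$ with $|w-w_0|\le\sigma/2$, and let $V=SS^T/t$. We claim that if $t\ge C\tau^2$, then with probability at least $\frac34$,
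$$|L_V(w)-L_I(w)|\le C\tau/\sqrt t. \tag{11}$$

Put $V_i=(1-i/t)I+t^{-1}\sum_{i'\le i}s_{i'}s_{i'}^T$ and $R_i=(V_i-H/w)^{-1}$. Initially $|\operatorname{Tr}R_0|+\|R_0\|_F^2\le C\tau$, by Lemma 3 and (10). At step $i$, put $R=(R_{i-1}^{-1}-I/t)^{-1}$ and $\kappa=s_i^TRs_i$. Stop when $|\kappa|>t/2$ or $\|R_i-R_0\|_F+|\operatorname{Tr}(R_i-R_0)|>1$.

Up to stopping, (1) bounds the conditional means of $|\kappa|^2$ and $\|Rs_i\|^4$ by $C\tau^2$. When $|\kappa|\le t/2$, the Sherman–Morrison formula and the matrix determinant lemma give
$$R_i-R_{i-1}=\frac{R(I-s_is_i^T)R}t+O\Big(\frac{\tau^{3/2}+|\kappa|\,\|Rs_i\|^2}{t^2}\Big),$$
$$L_{V_i}(w)-L_{V_{i-1}}(w)=\frac{\kappa-\operatorname{Tr}R}t+O\Big(\frac{\tau+|\kappa|^2}{t^2}\Big).$$
The first remainder is measured in trace norm. The branch in the second line is fixed by continuity, subtracting $I/t$ first and then adding $s_is_i^T/t$.

The two leading terms, and the trace of the first, are martingale differences with second moments $O(\tau^2/t^2)$, using the Frobenius norm for matrices. The remainders have expected total $O(\tau^2/t)$. The probability that some $|\kappa|$ exceeds $t/2$ is also $O(\tau^2/t)$. By the inequalities of Doob and Markov, with probability at least $\frac34$ all accumulated changes are $O(\tau/\sqrt t)$. In that case the process never stops, and (11) holds.

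*Step 2: counting.* Let $M=S^TH^{-1}S/t$. Let $\tilde x_b$ be the reciprocals of its nonzero eigenvalues, and put $\tilde G(w)=\sum_b(w-\tilde x_b)^{-1}$. We have $\det(wV-H)=\det(-H)\prod_b(1-w/\tilde x_b)$. Continuation from $w=0$ gives
$$\operatorname{Im}L_V(w)=\pi\big(n_+(H)-n_+(M)\big)+\sum_b\arg(w-\tilde x_b),\qquad L_V'=\tilde G .$$
Summing (8) over the $\tilde x_b$ yields
$$\pi\big(n_+(H)-n_+(M)\big)\le\operatorname{Im}L_V(w_0)-\theta\operatorname{Re}\big(w_0\tilde G(w_0)\big)+(1-\theta\cot\theta)\operatorname{Im}\big(w_0\tilde G(w_0)\big). \tag{12}$$
With $L_I$ and $G$ in place of $L_V$ and $\tilde G$, the right side equals $\pi(j-\frac12)$.

Let $a=c_1\tau^{-2}$ and $\beta=c_1^2\tau^{-5/2}$, with $c_1$ small. For $t\ge C\tau^7$, Step 1 gives $|L_V-L_I|\le\beta$ at both $w_0$ and $w_0+a$, with probability at least $\frac12$. By (10),
$$L_V(w_0+a)-L_V(w_0)=a\,\tilde G(w_0)\big(1+O(a/\sigma)\big),$$
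and likewise for $L_I$ and $G$. Since $|G(w_0)|=\tau$, (9) gives
$$|\tilde G(w_0)-G(w_0)|\le C(\tau a/\sigma+\beta/a)\le Cc_1\sigma .$$
As $|1-\theta\cot\theta|\le C/\sigma$, the right side of (12) is less than $\pi j$ when $c_1$ is small. Thus $n_+(H)-n_+(M)\le j-1$.

Finally, $H^{-1}S$ maps the positive eigenspace of $M$ onto a subspace of dimension $n_+(M)$ on which $H$ is positive definite. That subspace is $H$-orthogonal to $\mathcal N_t$. Hence $n_+(H_t)\le n_+(H)-n_+(M)\le j-1$. ∎

### 4.4. Accumulating the steps

Discrete sketches can waste columns. Let $W$ be the number of indices $t$ with $\mathcal N_t=\mathcal N_{t-1}\ne\{0\}$. Apply (1) to the projector onto $\mathcal N_{t-1}$, and use the inequalities of Markov and Paley–Zygmund. This shows that a step taken in dimension $d'\ge1$ is wasted with probability at most $\min\{2e^{-c\sqrt{d'}},1-c\}$. Multiplying the moment generating functions of the resulting geometric variables gives $\mathbb Ee^{cW}\le\prod_{d'\ge1}(1+Ce^{-c\sqrt{d'}})\le C$. Hence
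$$\mathbb P\{W>Cu\}\le e^{-u}\qquad(u\ge1). \tag{13}$$

**Lemma 8.** *Let $H$ have a regular certificate of level $\xi$ and time $\tau\ge1$. Let $u\ge1$ and $\Delta=C(\sqrt{\tau u}+u^3)$. With probability at least $1-e^{-u}$,*
$$\lambda_j(H_t)>\xi\ \text{ for }0\le t\le\tau-\Delta,\qquad\lambda_j(H_t)\le\xi\ \text{ for }t\ge\tau+\Delta .$$

*Proof.* It suffices to obtain failure probability $Ce^{-u}$, since $u$ can be increased by a constant. Put
$$\Delta_0=C_0(\sqrt{\tau u}+u),\qquad\tau_*=C_*(u+\log\tau)^2,$$
where $C_0$ is large and $C_*$ is large compared with $C_0$.

*Step 1: the two runs.* The *upper run* maintains an operator $\hat H_t\succeq H_t$ on $\mathcal N_t$, together with a regular certificate of time $\tau_t$ and level at most $\xi$. It starts from $H$ and the given certificate. If $\tau_{t-1}<\tau_*$, it *ends*. Otherwise it applies Lemma 6 to $\hat H_{t-1}$ and $s_t$, obtaining $X_t,Y_t,Z_t$.

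The run *fails* if $Y_t>c_0\sqrt{\tau_{t-1}}$. If it does not fail, the compressed operator has a certificate of time $\tau'=\tau_{t-1}-1+\delta_t$, which we keep if it is regular.

If that certificate is not regular, we *reset*. Add a tiny positive semi-definite operator that makes the spectrum simple. By Lemma 5, a certificate of the same level persists, and its time lies strictly between $\lfloor\tau'\rfloor$ and $\lceil\tau'\rceil$. If $\lceil\tau'\rceil\le\dim\mathcal N_t-j$, Lemma 4 supplies a regular certificate of time $\tau_t=\lceil\tau'\rceil$ and smaller level. Otherwise $\dim\mathcal N_t\le j+\tau'$. In that case we set $\tau_t=\tau'$, stop, and call the run *exhausted*.

The *lower run* is the same, except that a reset subtracts the tiny operator and uses the time $\lfloor\tau'\rfloor$. It maintains $\hat H_t\preceq H_t$ and a level at least $\xi$. It is never exhausted, since Lemma 3 gives $\lfloor\tau'\rfloor\le\dim\mathcal N_t-j$.

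In both runs $|\delta_t|\le CY_t\le C\sqrt{\tau_{t-1}}$. So every time produced by a step is at least $\tau_*/2\ge2$.

*Step 2: resets are rare.* Just after a reset, the time is an integer. At the next reset, the time is more than $\frac14$ from $\mathbb Z$ and the angle exceeds $\pi/2$. If all steps in between start at angle at least $\pi/4$, then $\frac14\le\sum|\delta_i|\le C\sum Z_i$. Otherwise the angle has risen by $\pi/4$, and again $\sum Z_i\ge c$. Each reset changes the time by at most one. Therefore
$$|\tau_t-(\tau-t)|\le1+\Big|\sum_{i\le t}X_i\Big|+C\sum_{i\le t}Z_i. \tag{14}$$

*Step 3: the time stays on schedule.* Assume $\tau\ge\tau_*$, since otherwise the run ends at once. Then $\Delta_0\le\tau/2$. Each of the following holds with probability at least $1-e^{-u}$.

1. There is no failure in the first $2\tau$ steps. Indeed, the probability of a failure is at most $4\tau e^{-c\sqrt{\tau_*}}$.
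2. We have $|\sum_{i\le t}X_i|\le C(\sqrt{\tau u}+u)$ for all $t\le2\tau$. This is Bernstein's maximal inequality for sub-exponential martingale differences.
3. We have $\sum_{i\le t}Z_i\le C\sum_{i<t}\tau_i^{-1/2}+u$ for all $t$ before a failure. This is the maximal inequality for nonnegative supermartingales. It applies because, conditionally on the past,
$$\mathbb E\exp\big(Z_i\mathbf 1\{Y_i\le c_0\sqrt{\tau_{i-1}}\}\big)\le1+\tau_{i-1}^{-1/2}\,\mathbb E\,Y_i^2e^{c_0Y_i}\le\exp\big(C\tau_{i-1}^{-1/2}\big).$$

On these events we prove by induction that $|\tau_t-(\tau-t)|\le\Delta_0$. Suppose this holds before step $t$ and that step $t$ is taken. Then $t\le\tau+\Delta_0$. For $i<t$ with $i\le\tau-2\Delta_0$ we have $\tau_i\ge(\tau-i)/2$. There are at most $3\Delta_0+1$ other indices $i<t$, and for them $\tau_i\ge\tau_*$. Hence
$$\sum_{i<t}\tau_i^{-1/2}\le C\sqrt\tau+C\Delta_0/\sqrt{\tau_*} .$$
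By the choice of $C_0$ and $C_*$, the right side of (14) is at most $\Delta_0$.

So each run stops at some step $t_1\le\tau+\Delta_0$. If it stops by ending, then also $t_1\ge\tau-\Delta_0-\tau_*$.

*Step 4: conclusion.* For the lower run, Lemma 3 gives $\lambda_j(H_{t_1})\ge\lambda_j(\hat H_{t_1})>\xi$. Since $\Delta_0+\tau_*\le\Delta$, this proves the first assertion.

If the upper run is exhausted, then (13) gives $\dim\mathcal N_t<j$ by step $t_1+\tau_{t_1}+1+Cu\le\tau+\Delta_0+Cu$.

Suppose instead that the upper run ends. Let $B(v)$ be the least number of admissible vectors that suffices, for every operator and every regular certificate with time in $[1,v]$, to bring $\lambda_j$ to or below the level with probability at least $\frac12$. Apply $2\lceil u\rceil$ consecutive blocks of $B(\tau_*)$ vectors, each separately, to $\hat H_{t_1}$. Except with probability $e^{-u}$, one block succeeds, and further compression only lowers $\lambda_j$.

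In either case, with probability at least $1-5e^{-u}$,
$$\lambda_j(H_t)\le\xi\qquad\text{for }t\ge\tau+\Delta_0+Cu\,B(\tau_*). \tag{15}$$
Lemma 7 gives $B(v)\le Cv^7$. Taking $u=3$ in (15) improves this to
$$B(v)\le v+C\sqrt v+C(3+\log v)^{14}\le Cv .$$
We substitute this back into (15). Since $u(u+\log\tau)^2\le C(u^3+\sqrt\tau)$, the second assertion follows. ∎

### 4.5. The comparison theorem

Let $r_j(t)$ be the $j$th largest root of the $t$th derivative of $\det(w-H)$. Set $r_j(t)=\lambda_j(H)$ for $t\le0$, and $r_j(t)=-\infty$ when there are fewer than $j$ roots.

**Theorem 3.** *Let $u\ge1$, and let $\Delta\ge C(\sqrt{\ell u}+u^3)$ be an integer. With probability at least $1-e^{-u}$,*
$$r_j(\ell+\Delta)\le\lambda_j(H_\ell)\le r_j(\ell-\Delta).$$

*Proof.* All three quantities are continuous in $H$. By Fatou's lemma we may therefore assume that the spectrum is simple. For integers $2\le\tau\le d-j$, let $\xi(\tau)$ be the level of a certificate from Lemma 4. Choose an integer $\Delta_1=O(\sqrt{\ell u}+u^3)$ that exceeds both the bound in (13) and the window of Lemma 8 for every $\tau\le\ell+\Delta_1$.

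Consider first a special admissible sequence. Let $s_t$ be a Rademacher vector in an orthonormal basis of $\mathbb R^n$ that extends an eigenbasis of $H_{t-1}$. Then all $g_a^2$ equal one in the proof of Lemma 6. So each step differentiates the characteristic polynomial, up to a constant factor, and $\lambda_j(H_t)=r_j(t)$ surely. Lemmas 8 and 3, applied to this sequence, give the deterministic inequalities
$$r_j(\tau+\Delta_1)\le\xi(\tau)\le r_j(\tau-\Delta_1).$$

We now return to the given sequence. For the lower bound, take $\tau=\ell+\Delta_1$. If $\tau>d-j$, then $r_j(\ell+2\Delta_1)=-\infty$. Otherwise Lemma 8 gives $\lambda_j(H_\ell)>\xi(\tau)\ge r_j(\ell+2\Delta_1)$.

For the upper bound, take $\tau=\ell-\Delta_1$. If $\tau<2$, then $r_j(\ell-2\Delta_1)=\lambda_j(H)\ge\lambda_j(H_\ell)$. If $\tau>d-j$, then (13) gives $\dim\mathcal N_\ell<j$. Otherwise Lemma 8 gives $\lambda_j(H_\ell)\le\xi(\tau)\le r_j(\ell-2\Delta_1)$.

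The total failure probability is at most $2e^{-u}$. Replacing $u$ by $u+1$ completes the proof. ∎

## 5. Stochastic Error Bounds

In this section the $\ell$ columns of $S$ are $K$-admissible. We recall that $C$ depends only on $K$, and not on $n$, $A$, $q$, or $j$.

### 5.1. Eigenvalue Bounds

**Theorem 4.** *Let $A$ be any $n\times n$ SPSD matrix, and let $q\ge1$, $1\le j\le n$, and $u\ge1$. If $\Delta\ge C(\sqrt{\ell u}+u^3)$ is an integer, then with probability at least $1-e^{-u}$,*
$$\rho_j(\ell+\Delta)\ \le\ \lambda_j\big(A-\mathbf C\mathbf W^\dagger\mathbf C^T\big)\ \le\ \rho_j(\ell-\Delta).$$

*Proof.* We apply Theorem 3 to $H_\mu$ on $\mathcal N_0=\operatorname{range}(A)$, for $\mu>0$ that is not a root of any $p_t$.

If $\mu>\rho_j(\ell-\Delta)$, Lemma 2 gives $r_j(\ell-\Delta)\le0$. Theorems 3 and 1 then give $\lambda_j(E)\le\mu$ with probability at least $1-e^{-u}$. Likewise, if $\mu<\rho_j(\ell+\Delta)$, then $r_j(\ell+\Delta)>0$, and $\lambda_j(E)>\mu$ with the same probability.

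Let $\mu$ tend monotonically to the two thresholds, and replace $u$ by $u+1$. ∎

**Remark.** The order $\sqrt\ell$ cannot be reduced. Take $q=1$, $S$ Gaussian, and $A=\operatorname{diag}(2,1,\dots,1)$. Theorem 1 gives $\lambda_1(E)=2/(1+\beta)$, where $\beta$ is the squared length of the projection of the first coordinate vector onto $\operatorname{range}(S)$. Formula (2) gives $\rho_1(t)=2/(1+t/n)$ for $0\le t<n$. So for $\Delta\le\ell$ and large $n$, the event in Theorem 4 is $|n\beta-\ell|\le\Delta$. As $n\to\infty$, $n\beta$ tends in law to $\chi^2_\ell$, which fluctuates on the scale $\sqrt\ell$.

**Remark.** Let $A=B^TB$, and let $P$ project onto the range of $(BB^T)^{q-1}BS$. Then $E=B^T(I-P)B$. Theorem 4 therefore also locates every singular value of the error of randomized subspace iteration on an arbitrary rectangular matrix $B$.

### 5.2. Unitarily Invariant Norm Bounds

A union bound over all $j$ would introduce a dependence on $n$. Interlacing avoids this.

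**Corollary 1.** *Let $\eta,\delta\in(0,1]$, let $u=\log(3\ell/(\eta\delta))$, and let $\Delta$ be as in Theorem 4. With probability at least $1-\delta$, every unitarily invariant norm satisfies*
$$(1+\eta)^{-1}\|D_{\ell+\Delta}\|\ \le\ \|A-\mathbf C\mathbf W^\dagger\mathbf C^T\|\ \le\ (1+\eta)\|D_{\ell-\Delta}\| .$$

*Proof.* Apply Theorem 4 to all $j\le J=\lceil\ell/\eta\rceil$. Let $(a_j,b_j)$ be either $(\lambda_j(E),\rho_j(\ell-\Delta))$ or $(\rho_j(\ell+\Delta),\lambda_j(E))$. Then $a_j\le b_j$ for $j\le J$. For $j>J$, Cauchy interlacing and Lemma 2 give $a_j\le\lambda_j\le b_{j-\ell}$. Thus, for $p>J$,
$$\sum_{j\le p}a_j\le\sum_{j\le p}b_j+\sum_{J-\ell<j\le J}b_j\le\Big(1+\frac\ell J\Big)\sum_{j\le p}b_j .$$
The claim follows from Ky Fan's dominance theorem. ∎

**Remark.** The trace and Frobenius norms of $D_t$ have closed forms. Draw a $t$-subset $I$ with probability proportional to $\prod_{i\in I}\lambda_i^m$. Reading off the top three coefficients of (2) gives
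$$\|D_t\|_\star=\mathbb E\sum_{i\notin I}\lambda_i,\qquad\|D_t\|_F^2=\mathbb E\sum_{i\notin I}\lambda_i^2-\operatorname{Var}\Big(\sum_{i\in I}\lambda_i\Big). \tag{16}$$

### 5.3. Spectral, Frobenius, and Trace Norm Bounds

We now compare the error with the optimal rank-$k$ error, as in [GM].

**Corollary 2.** *On the event of Corollary 1, with $t=\ell-\Delta$, the following hold for every $1\le k<\min\{t,r\}$:*
$$\|E\|_2\le\frac{\|A-A_k\|_\star}{(\sqrt t-\sqrt k)^2}\qquad(q=1),$$
$$\|E\|_2\le\Big(\frac{\|(A-A_k)^{2q-1}\|_\star}{t-9k/5}\Big)^{1/(2q-1)}\qquad(q\ge2,\ t>9k/5),$$
$$\|E\|_F^2\le(1+\eta)^2\Big(1+\Big(\frac k{t-k}\Big)^{q-1/2}\Big)\|A-A_k\|_F^2\qquad(q\ge2),$$
$$\|E\|_\star\le(1+\eta)\Big(1+\Big(\frac k{t-k}\Big)^{2q-1}\Big)\|A-A_k\|_\star\qquad(q\ge1).$$

*Proof.* The event includes $\|E\|_2\le\rho_1(t)$, so it suffices to bound the norms of $D_t$. We may assume $t<r$.

*Spectral norm.* We use the standard barrier argument [MSS]. Let $f$ be real-rooted of degree at least two, let $w$ exceed its roots, and put $\phi=f/f'$. The point $w'=w-\phi(w)$ also exceeds the roots. Concavity of $\phi$ gives $\phi(w)(1-\phi'(w'))\le\phi(w')$, that is, $(f'/f'')(w')\ge\phi(w)$. By induction, the roots of $f^{(t)}$ are at most $w-t\phi(w)$.

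Apply this to $H_\mu$ with $\mu=1$. Its eigenvalues are $x_i=(\lambda_i-1)/\lambda_i^m\le c_m$. By Lemma 2, $\rho_1(t)\le1$ whenever some $w>c_m$ satisfies
$$\sum_i\frac w{w-x_i}=\sum_i\frac{w\lambda_i^m}{w\lambda_i^m+1-\lambda_i}\le t .$$

- For $m=1$, take $w=\sqrt t/(\sqrt t-\sqrt k)$. Each term is at most $\min\{\sqrt{t/k},\,w\lambda_i\}$.
- For $m\ge3$, take $w=1/m$. Each term is at most $\min\{9/5,\,\lambda_i^m\}$, because $mc_m\le4/9$ and $\lambda^m+m(1-\lambda)\ge1$.

Use the first entry of each minimum for $i\le k$ and the second for $i>k$. Scaling $A$ so that the resulting total equals $t$ gives the two spectral bounds.

*Frobenius and trace norms.* Let $s\in\{1,2\}$ with $s\le m$, and put $p=m/s$ and $a_i=\lambda_i^s$. Let $\pi_i$ and $\pi_i^+$ be the probabilities that $i\in I$ in (16), for subset sizes $t$ and $t+1$. Newton's inequalities give $\pi_i\le\pi_i^+$.

Scale $A$ so that the elementary symmetric polynomials of degrees $t$ and $t+1$ in the $\lambda_i^m$ are equal. Then $a_i^p(1-\pi_i)=\pi_i^+$. Consequently $a_i(1-\pi_i)\le1$ and $\pi_i\le a_i^p$.

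Put $g=\sum_{i>k}a_i\pi_i$ and $\mathrm{opt}=\sum_{i>k}a_i$. By (16),
$$\sum_j\rho_j(t)^s\le\sum_ia_i(1-\pi_i)\le\mathrm{opt}+k-g .$$
By Hölder's inequality,
$$t-k\le\sum_{i>k}\pi_i\le\sum_{i>k}(a_i\pi_i)^{1-1/p}a_i^{1/p}\le g^{1-1/p}\,\mathrm{opt}^{1/p}.$$
If $g\ge k$, there is no excess over $\mathrm{opt}$. Otherwise
$$\frac{k-g}{\mathrm{opt}}\le\frac{k\,g^{p-1}}{(t-k)^p}\le\Big(\frac k{t-k}\Big)^p .\qquad∎$$

**Remark.** Take $\eta=\epsilon/3$. With probability $1-\delta$, the trace norm error is within a factor $1+\epsilon$ of the optimal rank-$k$ error for some
$$\ell=O\big(k\epsilon^{-1/(2q-1)}+\log^3(2k/(\epsilon\delta))\big).$$
For $q\ge2$ the same holds in the Frobenius norm, with exponent $2/(2q-1)$. For the "prolonged" sketch of [GM], which has $q=2$, the leading terms are $k\epsilon^{-1/3}$ and $k\epsilon^{-2/3}$. By contrast, the bounds of [GM] in these two norms improve with $q$ only when $\gamma<1$, and their Frobenius bound is additive.

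## 6. Discussion and Conclusion

For admissible sketches, the eigenvalues of $A$ determine the whole spectrum of the Nyström error, up to about $\sqrt\ell$ columns. At that resolution neither the eigenvectors of $A$ nor the distribution of the sketch plays a role. For $q=1$, the polynomial that governs oblivious sketches is the one that arises from volume sampling.

Some limitations remain. We have not computed the constant in Theorem 4, and we do not claim that the term $u^3$ is optimal, so the earlier bounds may be numerically better for small $\ell$. Theorems 1 and 2 apply to all sketches, but Theorem 4 does not cover column sampling or subsampled Fourier transforms. Uniform column sampling cannot satisfy it, as the diagonal example of Section 5.1 shows. It would be interesting to know which fast transforms do satisfy it, and whether sketches truncated to rank $k$ admit a similar description.
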